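# Certified Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering of a complete graph with + and − edge labels can have nearly the fewest possible disagreements and still be plainly wrong in one part of the graph. We ask for a guarantee that excludes this. Compare two clusterings by letting the edges on which they differ vote, and call a clustering *γ-certified* if no rival outvotes it by more than γ to 1. An optimal clustering is 1-certified. How small a γ can be achieved efficiently, when the number of clusters is unrestricted?

For every fixed ε > 0, we find a (2+ε)-certified clustering in time $n^{O(\log n)}$, and an $n^\varepsilon$-certified one in polynomial time. Every constant factor below 2 is NP-hard. Unless 3SAT can be solved in time $2^{n^{1-\delta}}$ for some δ > 0, no deterministic polynomial-time algorithm achieves a constant factor, or even $2^{(\log n)^{1-\varepsilon}}$. Under the same assumption, every deterministic polynomial-time constant-factor approximation for minimizing disagreements violates Kleinberg's consistency axiom: on some input, editing labels to agree with its answer makes it change that answer.

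## 1 Introduction

Imagine that you have clustered a large collection of documents, using a classifier that labels each pair as similar (+) or different (−). You ran a good approximation algorithm, so your clustering contradicts at most twice as many labels as it has to. A colleague now proposes regrouping a few of the documents. Her proposal affects a thousand pairs, and the classifier sides with her on 999 of them. Your guarantee permits this, since it compares only totals, and unavoidable mistakes elsewhere can pay for a badly handled topic. Could you have computed a clustering that is safe from all such proposals?

The setting is the correlation clustering problem of Bansal, Blum and Chawla [6]. We call a clustering *γ-certified* if every other clustering fixes at most γ times as many edges as it breaks. The paper [6] treats maximizing agreements and minimizing disagreements as separate approximation problems. A γ-certified clustering is a γ-approximation for both, and it gets no help from edges that both clusterings classify correctly or both classify incorrectly.

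We prove the following, for every fixed ε ∈ (0,1). All algorithms in the table are deterministic.

| Factor γ | Finding a γ-certified clustering | Theorem |
|---|---|---|
| $2-\varepsilon$ | NP-hard | 12 |
| $2+\varepsilon$ | possible in time $n^{O(\varepsilon^{-2}\log n)}$ | 4 |
| up to $2^{(\log n)^{1-\varepsilon}}$ | impossible in polynomial time, assuming Almost-ETH | 13 |
| $n^{\varepsilon}$ | possible in polynomial time | 8 |

Almost-ETH [17] asserts that for no δ > 0 can 3SAT on $n$ variables be solved in time $O(2^{n^{1-\delta}})$.

Ordinary approximation behaves quite differently. Agreements have a PTAS [6], and disagreements now have a randomized polynomial-time approximation with ratio slightly below 4/3 [5]. These guarantees can be combined with ours, because the (2+ε) algorithm starts from any clustering and never increases its number of mistakes.

A small example shows how demanding the new requirement is. On a triangle with two + edges and one − edge, Algorithm Cautious of [6] returns three singletons. Joining the ends of a + edge fixes one mistake and breaks nothing, so this output is not γ-certified for any γ. That defect is easy to repair. Theorem 13 says that, under Almost-ETH, no deterministic polynomial-time repair procedure reaches a constant factor on all inputs.

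Certified solutions were defined for general optimization problems by Makarychev and Makarychev [15], building on the stable instances of Bilu and Linial [8]. Related results cover Max Cut [16], dense Max Cut [7] and Independent Set [2]. To our knowledge the question has not been asked for complete graphs with an unrestricted number of clusters. The best polynomial-time factor we can extract from earlier algorithms is $n-2$ (Section 6).

The closest work is the local search of Cohen-Addad et al. [9], which repeatedly inserts one new cluster. We use their move, and our Lemma 1 is their double-counting argument. Searching all moves takes exponential time. Their fast implementation charges its errors to the optimal cost of the whole instance, which a certified algorithm cannot do. We instead bound the error by the number of edges that the move itself changes. The other tools we borrow are exhaustive sampling [3], the neighborhood search of Feige and Seltser [12], Feige's covering instances [10, 11], and Manurangsi's hardness of Densest $k$-Subgraph [17].

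**Relation to consistency:** Suppose that the user accepts your clustering, corrects some labels that contradict it, and runs the algorithm again. She will expect the same answer. This is Kleinberg's consistency axiom [13] for two-valued distances. Exact optimization satisfies it. So does the randomized 3-approximation Pivot [1], for every setting of its random bits. We show that a deterministic consistent ρ-approximation must output ρ-certified clusterings. Under Almost-ETH, then, an algorithm can have any three of the following properties, but not all four: it is deterministic, it is consistent, it runs in polynomial time, and it has a constant approximation ratio.

## 2 Notation and Definitions

The input is a complete graph on a set $V$ of $n$ vertices, with labels $w_{uv}\in\{+1,-1\}$. The set $N^+(v)$ consists of $v$ and its + neighbors. For $X\subseteq V$, let $\mathrm{pos}(X)$ and $\mathrm{neg}(X)$ count the + and − edges inside $X$. For a clustering $\mathcal C$, let $\mathrm{pos}(\mathcal C)$ and $\mathrm{neg}(\mathcal C)$ be the sums of these counts over its clusters, and let $\mathcal C(v)$ be the cluster of $v$. The set $M(\mathcal C)$ of *mistakes* consists of the − edges inside clusters and the + edges between clusters.

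**Definition 1** *For $\gamma\ge1$, a clustering $\mathcal C$ is* γ-certified *if every clustering $\mathcal D$ satisfies*
$$|M(\mathcal C)\setminus M(\mathcal D)|\le\gamma\,|M(\mathcal D)\setminus M(\mathcal C)|.$$

Equivalently, $\mathcal C$ is exactly optimal once its mistakes are given weight 1 and all other edges weight γ.

For $K\subseteq V$, the clustering $\mathcal C+K$ is obtained by taking the vertices of $K$ out of their clusters and making $K$ a cluster. This move *joins* the edges inside $K$ that ran between clusters, and *splits* the edges leaving $K$ that lay inside clusters. Let $J(K)$ and $S(K)$ count the joined and split edges. Let $a(K)$ count the mistakes that the move fixes, and $b(K)$ the mistakes that it creates. Then $a+b=J+S$. The *gain* of the move is $g(K)=a(K)-b(K)$.

## 3 Factor 2+ε in Quasi-Polynomial Time

The argument has three steps. If $\mathcal C$ is outvoted by more than $2+\varepsilon$ to 1, then some move gains a constant fraction of the edges it changes (Lemma 1). A move that changes few edges differs in few vertices from a move that does nothing (Lemma 2). Finally, we can optimize the gain up to an error quadratic in that number of vertices (Lemma 3).

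**Lemma 1** *If $\mathcal C$ is not γ-certified, then some $K$ has $a(K)>\frac\gamma2\, b(K)$.*

**Proof:** Let $\mathcal D$ violate Definition 1, and let $K$ range over its clusters. An edge inside a cluster of $\mathcal D$ but not of $\mathcal C$ is changed by exactly one of these moves. An edge inside a cluster of $\mathcal C$ but not of $\mathcal D$ is changed by exactly two. No other edge is changed. Hence
$$\sum_K a(K)\ge|M(\mathcal C)\setminus M(\mathcal D)|>\gamma\,|M(\mathcal D)\setminus M(\mathcal C)|\ge\frac\gamma2\sum_K b(K).\qquad\blacksquare$$

**Lemma 2** *For every nonempty $K$ there is a set $B$, either empty or a cluster of $\mathcal C$, such that $|K\triangle B|^2\le 3\,(J(K)+S(K))$.*

**Proof:** Let $C_1$ be a cluster with the largest intersection with $K$. Put $k_1=|K\cap C_1|$, $x=|K\setminus C_1|$ and $y=|C_1\setminus K|$. Every vertex of $K$ has at least $x$ vertices of $K$ outside its own cluster, so $J\ge |K|x/2\ge x^2/2$. With $z=\min(k_1,y)$, we also have $S\ge k_1y\ge z^2$.

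Now $|K\triangle C_1|=x+y$ and $|K\triangle\emptyset|=x+k_1$. So one of these two choices of $B$ gives
$$|K\triangle B|^2=(x+z)^2=3\left(\tfrac12x^2+z^2\right)-\tfrac12(x-2z)^2\le3(J+S).\qquad\blacksquare$$

The next lemma is the exhaustive sampling method of [3]. We measure its error against the support of the unknown solution, rather than against $n$. Write $|z|=\sum_v z_v$.

**Lemma 3** *Let $P(z)=\ell\cdot z+\frac12z^TQz$ have rational coefficients of polynomial bit length, where $Q$ is symmetric, has zero diagonal, and has entries in $[-2,2]$. For $\eta\in(0,1]$, we can find in deterministic time $n^{O(\eta^{-2}\log n)}$ a point $z'\in\{0,1\}^n$ such that $P(z')\ge P(z)-\eta|z|^2$ for all $z\in\{0,1\}^n$.*

**Proof:** Let $t=\lceil8\eta^{-2}\ln 4n\rceil$. For every $s\in\{1,\dots,n\}$ and every list $v_1,\dots,v_t$ of coordinates, let $h$ be $s/t$ times the sum of the columns $v_1,\dots,v_t$ of $Q$. Solve the linear program
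$$\max\ (\ell+h/2)\cdot y\quad\text{subject to}\quad y\in[0,1]^n,\quad |y|=s,\quad \|Qy-h\|_\infty\le\eta s.$$
If it is feasible, round an optimal $y$ to 0 or 1 one coordinate at a time. Since $P$ is affine in each coordinate, we can do so without decreasing $P$. Return the best of the rounded points and the zero vector.

Fix $z\ne0$ and let $s=|z|$. Draw the list independently and uniformly from the support of $z$. By Hoeffding's inequality, each coordinate of $h-Qz$ exceeds $\eta s$ in absolute value with probability at most $2e^{-t\eta^2/8}\le1/(2n)$. So $z$ is feasible for one of the programs. At every feasible point $y$ of that program, the objective differs from $P(y)$ by $\frac12|y\cdot(Qy-h)|\le\eta s^2/2$. Its optimum therefore satisfies $P(y)\ge P(z)-\eta s^2$. ∎

If ξ is the indicator vector of $K$, then
$$g(K)=\sum_{uv:\ \mathcal C(u)\ne\mathcal C(v)}w_{uv}\,\xi_u\xi_v\;-\sum_{uv:\ \mathcal C(u)=\mathcal C(v)}w_{uv}\,(\xi_u+\xi_v-2\xi_u\xi_v).$$
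Let $B$ be empty or a cluster. Substitute $\xi_v=1-z_v$ for $v\in B$, and $\xi_v=z_v$ otherwise. This expresses $g(B\triangle Z)$ as a polynomial $P_B(z)$ in the indicator vector of $Z$. Its constant term is $g(B)=0$, so it has the form required by Lemma 3.

**Algorithm Challenge:**

1. Start with any clustering $\mathcal C$.
2. For each $B\in\mathcal C\cup\{\emptyset\}$, apply Lemma 3 to $P_B$ with $\eta=\varepsilon/30$. Let $Z_B$ be the support of the point returned.
3. If some $B$ has $g(B\triangle Z_B)\ge\varepsilon/10$, replace $\mathcal C$ by $\mathcal C+(B\triangle Z_B)$ and return to Step 2. Otherwise output $\mathcal C$.

**Theorem 4** *For $\varepsilon\in(0,1]$, Algorithm Challenge runs in time $n^{O(\varepsilon^{-2}\log n)}$. Its output is $(2+\varepsilon)$-certified and has no more mistakes than the starting clustering.*

**Proof:** Every move lowers the cost by at least $\varepsilon/10$, so there are $O(n^2/\varepsilon)$ rounds.

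Suppose that $\mathcal C$ is not $(2+\varepsilon)$-certified. Lemma 1 gives a set $K$ with $a>(1+\varepsilon/2)b$. Then $J+S\ge1$ and
$$g(K)\ge\frac{\varepsilon}{4+\varepsilon}(a+b)\ge\frac\varepsilon5(J+S).$$
For the set $B$ of Lemma 2, Step 2 finds a move with
$$g(B\triangle Z_B)\ge g(K)-\eta|K\triangle B|^2\ge\left(\frac\varepsilon5-3\eta\right)(J+S)\ge\frac{\varepsilon}{10}.$$
So the algorithm does not stop at $\mathcal C$. ∎

**Stable instances:** An instance is *γ-stable* [8] if one clustering is the unique optimum under all edge weights in $[1,\gamma]$. A γ-certified clustering is optimal under some such weights. Hence Theorem 4 solves $(2+\varepsilon)$-stable instances exactly.

**Real-valued labels:** In the linear cost model of [6], a label $w\in[-1,1]$ amounts to a + edge of weight $(1+w)/2$ in parallel with a − edge of weight $(1-w)/2$. If mistakes are counted by weight, then $a+b=J+S$ and the formula for $g$ both remain true. So Theorem 4 holds in this model too, for rational labels of polynomial bit length.

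## 4 Factor $n^\varepsilon$ in Polynomial Time

When γ is large, the move of Lemma 1 fixes almost every edge it changes. We may be unable to find a move of positive gain, but we can find one that helps if negative mistakes are heavily discounted. We therefore run local search on a discounted objective. We need one outside result.

**Fact 1** [14]: Define the density of a cut $(X,Y)$ of a graph as the number of crossing edges divided by $|X||Y|$. A deterministic polynomial-time algorithm finds a cut whose density is at most $\alpha=O(\log n)$ times the minimum, where $\alpha\ge 1$.

Fix an integer $r\ge1$, and set
$$\beta=\lfloor n^{1/r}\rfloor+1,\qquad\lambda=\frac1{8\beta},\qquad\Phi(\mathcal C)=\mathrm{pos}(\mathcal C)-\lambda\,\mathrm{neg}(\mathcal C).$$

**Algorithm Discount:** Start with all vertices in singleton clusters. While one of the following sets $T$ has $\Phi(\mathcal C+T)>\Phi(\mathcal C)$, replace $\mathcal C$ by $\mathcal C+T$.

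1. For each non-singleton cluster, one side of the cut that Fact 1 finds in its graph of + edges.
2. The union of two clusters, or of a cluster and one vertex.
3. For each $s,q\in\{1,\dots,n\}$ and each list of *seeds* $v_1,\dots,v_i$ with $0\le i<r$, the set built as follows.
   - (a) Let $W=\{v:|\mathcal C(v)|\le s\}\cap N^+(v_1)\cap\dots\cap N^+(v_i)$.
   - (b) Let $X$ consist of any $q$ vertices $v\in W$ with $|N^+(v)\cap W|>|W|/\beta$. If there are fewer than $q$, skip this choice.
   - (c) Let $Y$ consist of the $q$ vertices $y\in W$ with the largest $|N^+(y)\cap X|$, and let $T=X\cup Y$.

For the analysis, put $\tau=1/(20000\beta r)$ and $\gamma=64\alpha\beta/\tau$. Suppose that the output $\mathcal C$ is not γ-certified, and take $K$ from Lemma 1. We will derive a contradiction.

Let $k=|K|$. The nonempty sets $K_i=K\cap C_i$, for $C_i\in\mathcal C$, are the *pieces* of $K$. Write $k_i=|K_i|$, $c_i=|C_i|$ and $S_i=k_i(c_i-k_i)$, so that $S=\sum_i S_i$. A piece is *major* if $k_i\ge c_i/2$, and *minor* otherwise. A minor piece satisfies $k_ic_i\le2S_i$.

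**Lemma 5** *We have $J\ge1$, $b\le\tau J$ and $S\le\tau J$.*

**Proof:** No move of type 1 improves Φ, so each cut found has density $p\ge\lambda(1-p)$, and hence $p\ge\lambda/2$. Thus every cut of every cluster has + density at least $1/(16\alpha\beta)$. Each split + edge is a new mistake, so $S\le16\alpha\beta\, b$. Since $b<\frac2\gamma(J+S)$, both $b$ and $S$ are at most $\frac\tau2(J+S)$. In particular $S\le J$. All three claims follow, as $J+S\ge a\ge1$. ∎

**Lemma 6** *At least $k/4$ vertices of $K$ lie in minor pieces.*

**Proof:** Let $\nu_{ij}$ count the − edges between distinct pieces $K_i$ and $K_j$. All these edges are counted in $b$.

Let $K_i$ be major. If $K_j$ is also major, then merging $C_i$ and $C_j$ changes Φ by at least $k_ik_j-\nu_{ij}-4\lambda k_ik_j$. If $K_j$ is minor, consider moving a single vertex of $K_j$ into $C_i$. The $k_j$ possible changes in Φ sum to at least $k_ik_j-\nu_{ij}-2\lambda k_ik_j-k_jc_j$. None of these moves improves Φ, and $\lambda\le1/8$. Therefore
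$$\frac{k_ik_j}2\le\begin{cases}\nu_{ij}&\text{if $K_j$ is major,}\\ \nu_{ij}+2S_j&\text{if $K_j$ is minor.}\end{cases}\tag{1}$$

Suppose that some piece, say $K_1$, has $k_1\ge k/2$, and let $x=k-k_1\le k_1$. Every joined edge has an end outside $K_1$, so $1\le J\le xk\le2xk_1$. From $S_1\le\tau J$ we get $c_1-k_1\le2\tau x\le k_1$, so $K_1$ is major. Summing (1) over $j\ne1$ gives $xk_1/2\le b+2S\le6\tau xk_1$, which is false. Hence every piece has fewer than $k/2$ vertices.

If the major pieces held at least $3k/4$ vertices, then at least $\frac12\cdot\frac{3k}4\cdot\frac k4$ edges would run between distinct major pieces. But by (1) there are at most $2b\le2\tau k^2$ such edges. ∎

**Lemma 7** *Some set of type 3 improves Φ.*

**Proof:** The sum of $|\mathcal C(v)|$ over the vertices of minor pieces is at most $2S\le2\tau k^2$. So at most $k/8$ of these vertices have $|\mathcal C(v)|>16\tau k$. Let $A$ be the set of the others, and let $s=\lfloor16\tau k\rfloor$. By Lemma 6, $|A|\ge k/8$. In particular $s\ge1$. Counting edges between clusters and within clusters separately,
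$$\mathrm{neg}(A)\le b+ks/2\le9\tau k^2.$$

Let $A'$ consist of the vertices of $A$ with at most $k/(32r)$ negative neighbors in $A$. Then $|A\setminus A'|\le576\tau rk\le k/32$. So for any list of at most $r$ seeds from $A'$, the set $W$ defined in Step 3(a) satisfies
$$|A'\cap W|\ge\frac k8-\frac k{32}-r\cdot\frac{k}{32r}=\frac k{16}.$$

Begin with no seeds. While some $v\in A'\cap W$ has $|N^+(v)\cap W|\le|W|/\beta$, add it as a seed. Each addition shrinks $W$ by a factor of at least β and leaves it nonempty. Since $\beta^r>n$, the process stops with fewer than $r$ seeds. For these seeds, Step 3(b) succeeds with $q=\lceil k/16\rceil$.

The average of $|N^+(y)\cap X|$ over $y\in W$ exceeds $q/\beta$, so its sum over $Y$ is at least $q^2/\beta$. This sum counts each + edge of $T$ at most twice, and counts at most $q$ vertices as their own neighbors. Thus $\mathrm{pos}(T)\ge(q^2/\beta-q)/2$. Also $\mathrm{neg}(T)\le2q^2$, and at most $2qs$ edges inside clusters of $\mathcal C$ touch $T$. Using $1\le s\le256\tau q$, we get
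$$\Phi(\mathcal C+T)-\Phi(\mathcal C)\ge\frac{q^2}{2\beta}-\frac q2-2\lambda q^2-2qs\ge q^2\left(\frac1{4\beta}-768\tau\right)>0.\qquad\blacksquare$$

Lemma 7 contradicts the fact that the algorithm stopped, so the output is γ-certified. Each round takes time $n^{O(r)}$ and increases the integer $8\beta\Phi$, which lies between 0 and $4\beta n^2$. This proves the first part of the next theorem. For the second, take $r=\lceil3/\varepsilon\rceil$ and solve instances of bounded size exactly.

**Theorem 8** *Algorithm Discount finds an $O(r\,n^{2/r}\log n)$-certified clustering in time $n^{O(r)}$. In particular, for every fixed $\varepsilon>0$, an $n^\varepsilon$-certified clustering can be found in deterministic polynomial time.*

## 5 Hardness of Finding Certified Clusterings

### 5.1 Factors below 2

We build a graph whose + edges form overlapping cliques of a common size $m$. In the yes case, some of the cliques partition the vertices. In the no case, however the vertices are shared out among the cliques, an average vertex ends up with at most about $m/2$ companions.

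**Fact 2** [4, 18], in the regular form of [10]: A Label Cover instance consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ for each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. For every δ > 0, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a δ fraction. The degrees and alphabet sizes depend only on δ.

The next lemma is essentially due to Feige [10]; see also [11]. We include a proof of the form we need.

**Lemma 9** *For every $\eta\in(0,1)$ there are constants $d\ge2$ and σ for which the following is NP-hard. We are given an indexed family of sets of size σ in a universe of size $\kappa\sigma$, with each element in at most $d$ sets. We must distinguish two cases.*

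- *Yes: some κ of the sets partition the universe.*
- *No: for every $\mu\ge0$, any $\mu\kappa$ of the sets cover at most a $1-e^{-\mu}+\eta$ fraction of the universe.*

**Proof:** Take a Label Cover instance and an integer $k\ge2$. The elements are the tuples $(w,u_1,\dots,u_k,x)$, where $w\in W$, each $u_i$ is a neighbor of $w$, and $x:\Sigma_W\to\{1,\dots,k\}$. For $u\in U$ and $a\in\Sigma_U$, the set $F_{u,a}$ contains this element if $u_i=u$ and $x(\pi_{uw}(a))=i$ for some $i$.

Each element is in at most $d=k|\Sigma_U|$ sets. If the degrees are $\Delta_U$ and $\Delta_W$, every set has size $\sigma=\Delta_U\Delta_W^{k-1}k^{|\Sigma_W|}$, and the universe has size $|U|\sigma$. So $\kappa=|U|$.

Suppose that labels $a_u$ and $b_w$ satisfy all edges. Then $F_{u,a_u}$ contains the element above exactly when $u=u_{x(b_w)}$. These κ sets therefore partition the universe.

Now suppose that no labeling satisfies more than a δ fraction. A choice of $\mu\kappa$ sets gives each $u$ a list $\Lambda(u)\subseteq\Sigma_U$, and the average list size is μ. We may assume $\mu\le\ln(1/\eta)$, since otherwise the bound is trivial. Pick a uniformly random element. By regularity, each $u_i$ is uniform on $U$. Let $T_i=\pi_{u_iw}(\Lambda(u_i))$.

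The element is covered exactly when $x(b)=i$ for some $i$ and some $b\in T_i$. If the $T_i$ are pairwise disjoint, it is uncovered with probability at least $(1-1/k)^{\sum_i|\Lambda(u_i)|}$ over the choice of $x$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/k)^{k\mu}-\Pr[\text{two of the $T_i$ intersect}].\tag{2}$$

Label each $u$ with a random member of its list. Label each $w$ by projecting a fresh random member of the list of a random neighbor. (Use arbitrary labels when a list is empty.) For any $R\ge1$, the expected fraction of satisfied edges is at least
$$R^{-2}\Pr\big[T_1\cap T_2\ne\emptyset\text{ and }|\Lambda(u_1)|,|\Lambda(u_2)|\le R\big],$$
and it is at most δ. By Markov's inequality and a union bound, the probability in (2) is thus at most $k\mu/R+k^2R^2\delta$.

Choose $k$ so that $(1-1/k)^{k\mu}\ge e^{-\mu}-\eta/3$ for all $\mu\le\ln(1/\eta)$. Then choose $R$, and finally δ, so that each of the two error terms is at most $\eta/3$. ∎

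These sets can overlap heavily, which would create unwanted dense clusters. We thin the overlaps as follows. Let $\eta\le1/9$ and $L=\lceil(d/\eta)^4\rceil$. At each element $e$, give the sets containing $e$ distinct positions in $\{1,\dots,d\}$.

The vertices of our graph are the pairs $(e,z)$ with $z\in\{1,\dots,L\}^d$. For each set $F$ and each $j\in\{1,\dots,L\}$, the *block* $(F,j)$ consists of the vertices $(e,z)$ such that $e\in F$ and $z$ has value $j$ in the position of $F$ at $e$. An edge is labeled + exactly when its ends share a block.

Every block has size $m=\sigma L^{d-1}\ge1/\eta$, and there are $n=\kappa Lm$ vertices. Every vertex lies in at most $d$ blocks, and two distinct blocks share at most $m/L$ vertices.

**Lemma 10** *In the no case, if we choose pairwise disjoint subsets $A_B\subseteq B$, one for each block $B$, then $\sum_B|A_B|^2\le(\frac12+2\eta)\,nm$.*

**Proof:** We first claim that any collection of $\mu\kappa L$ blocks covers at most $(1-e^{-\mu}+\eta)n$ vertices. Choose an independent uniform $j_F\in\{1,\dots,L\}$ for each set $F$, and keep $F$ if $(F,j_F)$ is in the collection. The expected number of sets kept is $\mu\kappa$. The expected fraction of elements they cover equals the fraction of vertices covered by the collection. The claim now follows from Lemma 9 and the concavity of $1-e^{-\mu}$.

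Let $t_B=|A_B|/m\in[0,1]$. For $\theta\in(0,1)$, suppose that $\mu\kappa L$ blocks have $t_B>\theta$. Their subsets $A_B$ are disjoint, so the claim gives
$$\sum_B\max(t_B-\theta,0)\le\kappa L\,(1-e^{-\mu}+\eta-\theta\mu)\le\kappa L\,(1-\theta+\theta\ln\theta+\eta).$$
The last step maximizes over μ, at $\mu=\ln(1/\theta)$. Now use
$$t^2=2\int_0^1\max(t-\theta,0)\,d\theta\qquad\text{and}\qquad\int_0^1(1-\theta+\theta\ln\theta)\,d\theta=\frac14.$$
This gives $\sum_Bt_B^2\le\kappa L(\frac12+2\eta)$. Multiply by $m^2$. ∎

**Lemma 11** *In the no case, every clustering has $\mathrm{pos}(\mathcal C)-\frac12\mathrm{neg}(\mathcal C)\le(\frac12+7\eta)\frac{nm}2$.*

**Proof:** Clusters of size at most $\eta m$ contribute at most $\eta nm/2$ in total. Consider a cluster $Q$ of size $q>\eta m$. Call a block *heavy* for $Q$ if it contains at least $\eta q/d$ vertices of $Q$. There are at most $d^2/\eta$ heavy blocks. So the number of vertices in two or more of them is at most $(d^2/\eta)^2m/L\le\eta^2m\le\eta q$. Let $Q_B$ be the set of vertices of $Q$ whose only heavy block is $B$.

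At most $\eta q^2/2$ edges of $Q$ lie inside blocks that are not heavy. At most $\eta q^2$ have an end in two heavy blocks. Every other + edge of $Q$ lies inside some $Q_B$. Hence $\mathrm{pos}(Q)\le\frac12\sum_B|Q_B|^2+\frac32\eta q^2$, and
$$\begin{aligned}\mathrm{pos}(Q)-\tfrac12\mathrm{neg}(Q)&=\tfrac32\mathrm{pos}(Q)-\tfrac14q(q-1)\\&\le\tfrac34\sum_B|Q_B|^2-\tfrac{1-9\eta}4\,q^2+\tfrac q4\\&\le\tfrac{2+9\eta}4\sum_B|Q_B|^2+\tfrac q4.\end{aligned}$$
The last step uses $q^2\ge\sum_B|Q_B|^2$ and $\eta\le1/9$.

Let $A_B$ be the union of the sets $Q_B$ over all such clusters $Q$. The sets $A_B$ are pairwise disjoint, and $\sum_Q|Q_B|^2\le|A_B|^2$. By Lemma 10, the total over all clusters is at most
$$\frac{nm}2\left[\eta+\left(1+\tfrac92\eta\right)\left(\tfrac12+2\eta\right)+\frac1{2m}\right]\le\left(\tfrac12+7\eta\right)\frac{nm}2.\qquad\blacksquare$$

**Theorem 12** *For every constant $1\le\gamma<2$, finding a γ-certified clustering is NP-hard. This holds even when the + degrees are bounded by a constant depending on γ.*

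**Proof:** In the yes case, the blocks of the κ partitioning sets form a clustering $\mathcal D$ with $\mathrm{neg}(\mathcal D)=0$ and $\mathrm{pos}(\mathcal D)=n(m-1)/2$. Let $\mathcal C$ be γ-certified, and let $I$ count the edges that lie inside clusters of both $\mathcal C$ and $\mathcal D$. Definition 1 says that
$$\mathrm{pos}(\mathcal D)-I+\mathrm{neg}(\mathcal C)\le\gamma\,(\mathrm{pos}(\mathcal C)-I).$$
Since $1\le\gamma<2$, this implies
$$\mathrm{pos}(\mathcal C)-\tfrac12\mathrm{neg}(\mathcal C)\ge\frac{\mathrm{pos}(\mathcal D)}\gamma\ge\frac{1-\eta}\gamma\cdot\frac{nm}2.$$
Choose η so that $(1-\eta)/\gamma>\frac12+7\eta$. By Lemma 11, evaluating the left side on any γ-certified clustering distinguishes the two cases. Every + degree is at most the constant $dm$. ∎

### 5.2 Larger factors

By Theorem 4, constant factors above 2 are not NP-hard unless NP has quasi-polynomial algorithms. They still face an obstacle, because a certified clustering cannot overlook a large clique. The *density* of a vertex set is the fraction of its pairs that are adjacent.

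**Fact 3** [17, Theorem 1]: Assume Almost-ETH, and fix $\varepsilon\in(0,1)$. Given an $n$-vertex graph and an integer $k$, no deterministic polynomial-time algorithm distinguishes the case that the graph has a $k$-clique from the case that every $k$-vertex set has density at most $2^{-(\log n)^{1-\varepsilon}}$.

(We cite the October 2026 version of [17]. Its earlier version assumed ETH, which has since been refuted.)

**Theorem 13** *Assume Almost-ETH, and fix $\varepsilon\in(0,1)$. No deterministic polynomial-time algorithm finds a γ-certified clustering for $\gamma=2^{(\log n)^{1-\varepsilon}}$.*

**Proof:** Given a graph and $k\ge2$, label its edges + and its non-edges −. Compute a γ-certified clustering $\mathcal C$, and accept if some cluster has at least $\max(2,k/(2\gamma))$ vertices.

Suppose that $K$ is a $k$-clique, and let $I$ count its edges inside clusters of $\mathcal C$. Comparing with $\mathcal C+K$ gives $\binom k2-I\le\gamma S(K)$. Hence
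$$\sum_{v\in K}(|\mathcal C(v)|-1)=2I+S(K)\ge\frac1\gamma\binom k2.$$
Some cluster therefore has at least $1+(k-1)/(2\gamma)$ vertices, and we accept.

Conversely, suppose that we accept because of a cluster $Q$ of size $q$. Comparing with the clustering that breaks $Q$ into singletons gives $\mathrm{neg}(Q)\le\gamma\,\mathrm{pos}(Q)$. So $Q$ has density at least $1/(2\gamma)$. If $q\ge k$, then by averaging some $k$-subset of $Q$ is at least as dense. If $q<k$, then any $k$-set containing $Q$ has density at least
$$\frac1{2\gamma}\cdot\frac{q^2}{2k^2}\ge\frac1{16\gamma^3}.$$
For large $n$ this exceeds $2^{-(\log n)^{1-\varepsilon/2}}$. Our test thus distinguishes the two cases of Fact 3 with parameter $\varepsilon/2$. ∎

## 6 Consistent Algorithms

**Definition 2** *A deterministic algorithm is* consistent *if, on every input, flipping the labels of any set of mistakes of its output leaves the output unchanged.*

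**Lemma 14** *If a consistent algorithm is a $\rho(n)$-approximation for minimizing disagreements, then its output is always $\rho(n)$-certified.*

**Proof:** Let $\mathcal C$ be the output and let $\mathcal D$ be any clustering. Flip the labels on $M(\mathcal C)\cap M(\mathcal D)$. The algorithm still outputs $\mathcal C$. On the new input, $\mathcal C$ makes $|M(\mathcal C)\setminus M(\mathcal D)|$ mistakes and $\mathcal D$ makes $|M(\mathcal D)\setminus M(\mathcal C)|$. The approximation guarantee on this input gives the inequality of Definition 1. ∎

Combining this with Theorems 12 and 13 gives our last result.

**Theorem 15** *No deterministic, consistent, polynomial-time algorithm approximates the minimum number of disagreements within a constant factor below 2, unless P = NP. Assuming Almost-ETH, none does so within $2^{(\log n)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$.*

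Each of the four properties listed in the introduction is needed for the impossibility.

- **Without consistency.** The algorithm of [6] is a deterministic polynomial-time constant-factor approximation.
- **Without polynomial time.** Return the first optimal clustering in a fixed order. Flipping $t$ of its mistakes lowers its cost by $t$ and every other cost by at most $t$, so it remains the first optimum.
- **Without determinism.** Pivot [1] fixes an order of the vertices and repeatedly clusters the first remaining vertex with its remaining + neighbors. It never makes a mistake on an edge that it reads, so it is consistent for every order. A random order gives expected ratio 3.
- **Without a constant ratio.** Run Pivot with a fixed order. Each mistake forms, with the pivot that decided it, a triangle with exactly one − edge. The other two edges are not mistakes, so these triangles are distinct. The optimum errs on each of them, and an edge lies in $n-2$ triangles. For $n\ge3$ the ratio is thus at most $n-2$, and by Lemma 14 the output is $(n-2)$-certified.

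## 7 Open Problems and Concluding Remarks

We have shown that 2 is the threshold for certified correlation clustering in quasi-polynomial time, unless NP has quasi-polynomial algorithms. In polynomial time, the factor $n^\varepsilon$ is achievable, while under Almost-ETH the factor $2^{(\log n)^{1-\varepsilon}}$ is not.

Three gaps remain in this picture. We do not know the complexity at γ = 2 exactly, or for factors between $2^{(\log n)^{1-\varepsilon}}$ and $n^\varepsilon$. We also have not shown that the exponent $\log n$ in Theorem 4 is the best possible.

For consistent algorithms the gap is wider. The algorithms of Sections 3 and 4 are local searches, and we do not claim that they are consistent. Is there a deterministic consistent $n^\varepsilon$-approximation in polynomial time, or a constant-factor one in quasi-polynomial time?

Finally, our hard instances are not promised to be stable. It would be interesting to know whether 2 is also the threshold for solving stable instances exactly, and whether some constant stability allows a polynomial-time solution.
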